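\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{How Many Means and Quantiles Can Simultaneous\\ Batch Means Intervals Cover?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robertson, Flegal, Vats and Jones assess simulation error with a confidence rectangle for $p$ means and quantiles, calibrated by batch means. Their theory keeps $p$ fixed. We determine how fast $\log p$ may grow, as a power of the run length $n$. We consider stationary geometrically ergodic Markov chains, bounded functions for the means, smooth densities for the quantiles, and asymptotic variances bounded away from zero, all with uniform constants. Correlations are unrestricted. Let the batch size be $n^{\beta}$ and let $\log p\le n^{\gamma}$. For means, coverage converges uniformly to the nominal level if $\gamma<\min\{\beta,1-\beta\}/2$. Above this exponent we construct examples whose coverage tends to zero or to one. When quantiles are included, the critical exponent is the smaller of this number and $1/5$, and the second barrier is present even for independent sampling. The best exponents over all batch sizes are therefore $1/4$ and $1/5$, and the batch size $\sqrt n$ attains both.

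\smallskip
\noindent\textbf{Keywords.} Batch means, high-dimensional central limit theorem, lower bounds, Markov chain Monte Carlo, sample quantiles, simultaneous confidence intervals.
\end{abstract}

\section{Introduction}

One Monte Carlo run is often used to estimate a great many features of a distribution. Robertson et al.\ (2021) proposed reporting the simulation error in all of them with a single rectangle. They estimate the joint asymptotic covariance of $p$ sample means and quantiles from $a$ batches of size $b$, usually with $b=\lfloor\sqrt n\rfloor$. They then multiply every standard error by the factor that gives the rectangle probability $1-\alpha$ under the fitted normal law. This is a sup-$t$ band in the terminology of Montiel Olea and Plagborg-M{\o}ller (2019). Unlike a Wald ellipsoid, it can be computed when $p$ far exceeds $a$. Robertson et al.\ justify it for fixed $p$ and warn of undercoverage when $p$ is large.

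We find how far their procedure extends in Markov chain Monte Carlo (MCMC). Let $b=n^{\beta+o(1)}$ and $\log p\le n^\gamma$. We work with stationary geometrically ergodic chains, bounded functions, smooth densities and nondegenerate marginal variances, with the uniform constants specified in Section~\ref{sec:ci}. Over this class the critical value of $\gamma$ is
\begin{equation}\label{eq:exp}
\gamma_{\rm M}=\min\Big\{\frac{\beta}{2},\frac{1-\beta}{2}\Big\}\ \text{ for means},\qquad
\gamma_{\rm Q}=\min\Big\{\gamma_{\rm M},\frac15\Big\}\ \text{ for means and quantiles}.
\end{equation}
Below it, coverage tends to $1-\alpha$ whatever the correlations. Above it, coverage can tend to $0$ or $1$. There are three separate obstructions: too few batches, batches that are too short, and the remainder in the Bahadur representation. The last one occurs even with independent and identically distributed (IID) draws.

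\begin{example}\label{ex:med}
Let $S_j$ be random signs and $W_{jl}$ standard normal variables, all independent. Each $h_{jl}=S_j|W_{jl}|$ is standard normal, and we estimate all the medians from $n$ IID draws with $b=\lfloor\sqrt n\rfloor$. The indicator $I(h_{jl}>0)$ does not depend on $l$, so the joint central limit theorem treats sample medians with the same $j$ as identical. In fact their Bahadur remainders are conditionally independent, and the largest remainder is enough to break the rectangle. Section~\ref{sec:med} shows that coverage can tend to zero with $\log p\le n^{0.21}$. The same number of bounded means, with variances bounded below, is always covered at the correct asymptotic level.
\end{example}

The closest earlier work concerns Gaussian approximation of maxima, following Chernozhukov et al.\ (2013). For independent bounded vectors with unrestricted correlations, Chernozhukov et al.\ (2022) reached $\log p=o(n^{1/5})$. Recent work obtains sharp or nearly sharp rates for independent sums (Chernozhukov et al., 2026; Lopes and Masini, 2026; arXiv:2612.19649) and treats self-normalized sums (arXiv:2612.20356). We claim nothing new for unstudentized independent sums. For dependent data, Zhang and Wu (2017), Zhang and Cheng (2018) and Chang et al.\ (2024) give sufficient conditions, under assumptions that allow non-Markov and unbounded sequences. The strong mixing bound of Chang et al., for instance, requires $\log p=o(n^{2/21})$. We know of no earlier matching upper and lower exponents for a batch means rectangle. That studentization limits the number of simultaneous $t$ statistics is well known (Fan et al., 2007), and our first counterexample is of that kind.

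Section~\ref{sec:max} proves the limit theorem behind the positive results, and Section~\ref{sec:ci} applies it to Markov chains and quantiles. The three counterexamples are in Section~\ref{sec:ex}. Section~\ref{sec:final} describes what is left open.

\section{Asymptotic distribution of studentized maxima}\label{sec:max}

Throughout, $n=ab\to\infty$ with integers $a\ge2$ and $b\ge1$, and every object may depend on $n$. We write $x\lesssim y$ if $x\le n^{o(1)}y$, where the factor is deterministic and uniform in all indices. We write $x\ll y$ if eventually $x\le n^{-c}y$ for some $c>0$. A quantity is \emph{negligible} if it is $O(n^{-D})$ for every $D$. An event holds with \emph{overwhelming probability} if its complement has negligible probability. The letter $L$ denotes an upper bound on $\log p$ with $L\gg1$, and $|\cdot|$ is the Euclidean norm.

Given $Y_1,\dots,Y_a\in\R^p$ with average $\bar Y$, and an independent $\eta\sim N_a(0,I)$, put
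\begin{gather}
Z=\frac1{\sqrt a}\sum_{k=1}^aY_k,\qquad y_j=\frac{(Y_{kj}-\bar Y_j)_{k\le a}}{\sqrt{a-1}}\in\R^a,\label{eq:def}\\
T=\max_j\frac{|Z_j|}{|y_j|},\qquad T^*=\max_j\frac{|\langle\eta,y_j\rangle|}{|y_j|}.\notag
\end{gather}
If the $Y_k$ are centered batch sums divided by $\sqrt b$, then the Gram matrix of the $y_j$ is the batch means estimator. Given the data, $T^*$ is the largest absolute coordinate of a normal vector with unit variances and the estimated correlations.

We use two standard inequalities. First, let $G$ be a centered normal vector in $\R^p$ with unit variances, and let $H(t)=P(\|G\|_\infty\le t)$. Nazarov's inequality (Chernozhukov et al., 2017) states that
\begin{equation}\label{eq:naz}
H(t+s)-H(t)\le s\big(\sqrt{2\log 2p}+2\big),\qquad s>0 .
\end{equation}
Second, let $\zeta_k=\sum_i\zeta_{ki}$ for $k\le a$. Suppose all $\zeta_{ki}$ are independent and centered, $|\zeta_{ki}|\le\kappa$, and $\Var(\zeta_k)\le\sigma^2$. For fixed $\theta\in\R^a$ and $x>0$, with probability at least $1-3e^{-x}$,
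\begin{equation}\label{eq:conc}
|\langle\theta,\zeta\rangle|\le C\big(\sigma|\theta|\sqrt x+\kappa\|\theta\|_\infty x\big),\qquad
|\zeta|\le C\big(\sigma\sqrt{a+x}+\kappa x\big).
\end{equation}
The first bound is Bernstein's inequality. The second is Talagrand's inequality (Klein and Rio, 2005) for $|\zeta|=\sup_{|\theta|=1}\langle\theta,\zeta\rangle$, together with $E|\zeta|\le\sigma\sqrt a$. We always take $x=10L$, which permits a union bound over $O(p^4n^2)$ events.

\begin{theorem}\label{thm:max}
Let $\omega_{k,i}$, $1\le k\le a$, $0\le i\le N$, be IID, where $N\le b$, and let
\[
Y_k=b^{-1/2}\sum_{i=1}^N\Psi(\omega_{k,i-1},\omega_{k,i}).
\]
Suppose that $\Psi$ is $\R^p$-valued with mean zero, that $\sup\|\Psi\|_\infty\lesssim1$, and that $\Gamma=\Cov(Y_1)$ has unit diagonal. Let $H$ be the distribution function of $\|G\|_\infty$, where $G\sim N_p(0,\Gamma)$. If $L^2\ll a$ and $L^4\ll n$, then $\max_j\big||y_j|-1\big|=o_P(1)$, and for every real sequence $t_n$,
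\[
P(T\le t_n)=H(t_n)+o(1),\qquad P(T^*\le t_n\mid Y)=H(t_n)+o_P(1).
\]
\end{theorem}

By \eqref{eq:naz}, errors of size $o_P(L^{-1/2})$ in a maximum are harmless. The standard errors $|y_j|$ are uniformly accurate only to order $\sqrt{L/a}$, so simply replacing them by $1$ would require $L^3\ll a$. Step 3 below avoids this loss.

The proof draws on several known ideas. Running martingale embeddings of all summands in parallel is due to Eldan et al.\ (2020). The use of a soft maximum for Slepian-type comparisons follows Chatterjee (2005) and Nourdin et al.\ (2014). Relative errors in the variances of pairwise differences also underlie the Gaussian comparison of Lopes and Masini (2026). The use of two replicates in Step 4 goes back to Hoeffding (1952).

\begin{proof}
Append the coordinates of $-\Psi$ to $\Psi$, so that absolute values inside maxima can be dropped. The hypotheses allow us to choose $\delta$ with
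\begin{equation}\label{eq:delta}
\max\{a^{-1/2},(L/n)^{1/3}\}\ll\delta\ll1/L .
\end{equation}
Then $L/a\ll\delta$, $\sqrt{L/n}\ll\delta^{3/2}$ and $L^2/n\ll\delta^2$. Since $2\delta^{3/2}x\le\delta x^2+\delta^2$,
\begin{equation}\label{eq:absorb}
(L/a)x^2+\sqrt{L/n}\,x+L^2/n\ll\delta x^2+\delta^2\qquad\text{uniformly in }x\ge0 .
\end{equation}
Let $\theta,\theta'\in\R^a$ be deterministic unit vectors for which $\|\theta\|_\infty$, $\|\theta'\|_\infty$ and $|\langle\theta,\theta'\rangle|$ are at most $a^{-1/2}\log n$. Call such vectors \emph{admissible}; all estimates are uniform over them. Put $Z(\theta)=\sum_k\theta_kY_k$. For a matrix $A$, write $A(w)=w^\top Aw$.

Steps 2 and 3 estimate expectations of continuous functions of $Y$. For those estimates we may assume that $\omega_{k,i}$ takes finitely many values. Indeed, for fixed $n$, $\Psi$ is the bounded almost sure limit of its conditional expectations on finite product partitions, and these can be rescaled to keep the diagonal of $\Gamma$ equal to one.

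\medskip\noindent\emph{Step 1: a martingale embedding.}
Let $\mu_t$ be the neutral Wright--Fisher diffusion started at the law of $\omega_{k,i}$ (Ethier and Kurtz, 1986). It is a continuous martingale of probability measures such that $\int\phi\,d\mu_t$ has quadratic variation $\int_0^t\Var_{\mu_s}(\phi)\,ds$ for every $\phi$. It\^o's formula gives $E\{1-\sum_x\mu_t(x)^2\}\le e^{-t}$. Hence $\mu_t$ converges to a point mass at some $\omega\sim\mu_0$. Moreover, $\mu_t$ is the conditional law of $\omega$ at time $t$, and $E\{1-\mu_t(\omega)\}\le e^{-t}$.

Generate the $\omega_{k,i}$ from independent copies $\mu_{t,k,i}$, with joint filtration $\mathcal F_t$, and set $M_{t,k}=E(Y_k\mid\mathcal F_t)$. At time $\tau=(\log n)^2$, the quantity $E\max_k\|M_{\tau,k}-Y_k\|_\infty$ is negligible. The martingales $M_{\cdot,k}$ are independent, and
\[
d\langle M_{\cdot,k}\rangle_t=V_{t,k}\,dt,\qquad V_{t,k}=\sum_{i=0}^NV_{t,k,i}.
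\]
Here $V_{t,k,i}$ is the covariance matrix, under $\mu_{t,k,i}$, of $Y_k$ with its other arguments integrated out. Only two summands of $Y_k$ involve $\omega_{k,i}$. So the entries of $V_{t,k,i}$ are $\lesssim1/b$ in absolute value, and they depend only on the diffusions numbered $i-1,i,i+1$ in batch $k$. Put $v_t=EV_{t,k}$. Then $\Gamma-\int_0^\tau v_t\,dt$ is positive semidefinite with negligible entries.

Fix $t$ and omit it from the notation. With overwhelming probability the following hold for all $w,w'$ of the form $e_j$ or $e_j-e_l$:
\begin{align}
\Big|\sum_k\theta_kw^\top M_k\Big|&\lesssim\sqrt{L\Gamma(w)}+L/\sqrt n,\label{c1}\\
\sum_k(w^\top M_k)^2&\lesssim a\{\Gamma(w)+L^2/n\},\label{c2}\\
\Big|\sum_kc_kw^\top(V_k-v)w'\Big|&\lesssim\sqrt{Lv(w)/n}+L/n,\label{c3}\\
\Big[\sum_k\{w^\top(V_k-v)w'\}^2\Big]^{1/2}&\lesssim\sqrt{av(w)/b}+L/b,\label{c4}\\
\max_kV_k(w)&\lesssim v(w)+L/b.\label{c5}
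\end{align}
In \eqref{c3}, $c_k$ is any of $\theta_k^2$, $\theta_k'^2$, $\theta_k\theta'_k$ and $1/a$.

To prove \eqref{c1} and \eqref{c2}, take the Hoeffding decomposition of $w^\top Y_k$. Its terms are orthogonal, of size $\lesssim b^{-1/2}$, and indexed by single sites or adjacent pairs. Group them into single sites, even pairs and odd pairs. After conditional expectation given $\mathcal F_t$, each group is a sum of independent terms with total variance at most $\Gamma(w)$, so \eqref{eq:conc} applies. For the other three bounds, note that $(w^\top V_{k,i}w')^2\lesssim V_{k,i}(w)/b$. Split the index $i$ modulo $3$ and apply \eqref{eq:conc} with $\sigma^2\lesssim v(w)/b$ and $\kappa\lesssim1/b$.

\medskip\noindent\emph{Step 2: linear statistics.}
Let $U_t$ be a bounded continuous vector martingale on $[0,\tau]$ with $U_0=0$ and $d\langle U\rangle_t=A_t\,dt$. We call $A_t$ its \emph{rate}. Let $B_t$ be deterministic and positive semidefinite, and let $G_t\sim N(0,\int_t^\tau B_s\,ds)$ be independent of $U$. For smooth $\psi$ with bounded derivatives, It\^o's formula applied to $(t,x)\mapsto E\psi(x+G_t)$ gives
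\begin{equation}\label{eq:ito}
E\psi(U_\tau)-E\psi(G_0)=\frac12\int_0^\tau E\big\langle\nabla^2\psi(U_t+G_t),A_t-B_t\big\rangle\,dt .
\end{equation}
In our applications the integrand is bounded by a power of $n$. The failure of \eqref{c1}--\eqref{c5} at time $t$ therefore makes a negligible contribution.

Let $\varphi(x)=\lambda^{-1}\log\sum_je^{\lambda x_j}$ with $\lambda=\sqrt L/\delta$. In dimension at most $4p$ we have $0\le\varphi(x)-\max_jx_j\le2\delta\sqrt L$. The gradient of $\varphi$ is a probability vector, and for symmetric $A$,
\begin{equation}\label{eq:hess}
\langle\nabla^2\varphi,A\rangle=\frac\lambda2\sum_{j,l}(\partial_j\varphi)(\partial_l\varphi)\,A(e_j-e_l).
\end{equation}
The martingale $\sum_k\theta_kM_k$ has rate $A^\theta=\sum_k\theta_k^2V_k$. By \eqref{c3} and \eqref{eq:absorb},
\begin{equation}\label{eq:rel}
|A^\theta(w)-v(w)|\le\min\{\delta v(w)+\delta^2,\ \delta\}.
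\end{equation}
By \eqref{c3} and \eqref{eq:delta}, the entries of $A^\theta-v$ and of the cross rate $\sum_k\theta_k\theta_k'V_k$ are at most $\delta$ in absolute value.

Let $\chi$ increase smoothly from $0$ to $1$ on an arbitrary interval of length $1/(\sqrt L\log n)$, with $\chi'\lesssim\sqrt L$ and $|\chi''|\lesssim L$. Apply \eqref{eq:ito} with
\[
U=\Big(\sum_k\theta_kM_k,\sum_k\theta'_kM_k\Big),\quad \psi(x,x')=\chi(\varphi(x))\chi(\varphi(x')),\quad B_t=(1\pm\delta)\,\mathrm{diag}(v_t,v_t).
\]
The Hessian of $\psi$ has two kinds of terms. The first are outer products of probability vectors with coefficients of size $\lesssim L$, and their contribution has size $\lesssim L\delta$. The second are copies of $\nabla^2\varphi$ with \emph{nonnegative} coefficients $\lesssim\sqrt L$. By \eqref{eq:hess} and \eqref{eq:rel},
\[
\langle\nabla^2\varphi,A^\theta-(1+\delta)v\rangle\le\delta\sqrt L,\qquad
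\langle\nabla^2\varphi,A^\theta-(1-\delta)v\rangle\ge-\delta\sqrt L .
\]
The two choices of sign thus bound $E\psi(U_\tau)$ from above and from below, with errors $\lesssim L\delta\to0$. Removing the factor $\sqrt{1\pm\delta}$ from the normal vectors also costs $\lesssim L\delta$, because $E\|G\|_\infty\lesssim\sqrt L$. Hence
\[
E\psi(Z(\theta),Z(\theta'))=\{E\chi(\varphi(G))\}^2+o(1).
\]
The same argument applies with one factor. By \eqref{eq:naz}, uniformly in $u\in\R$,
\begin{equation}\label{eq:lin}
\begin{split}
P\{\max_jZ_j(\theta)>u\}&=1-H(u)+o(1),\\
P\{\max_jZ_j(\theta)>u,\ \max_jZ_j(\theta')>u\}&=\{1-H(u)\}^2+o(1).
\end{split}
\end{equation}
Taking instead $\psi=\varphi$ and $B_t=(1-\delta)v_t$ gives
\begin{equation}\label{eq:low}
E\max_jZ_j(\theta)\ge E\max_jG_j-o(L^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 3: the sample variances.}
Put $D_j=a^{-1}\sum_k(Y_{kj}^2-1)$ and $s=\sqrt L\log n$. We claim that
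\begin{equation}\label{eq:up}
E\max_j\{Z_j(\theta)+s|D_j|\}\le E\max_jG_j+o(L^{-1/2}).
\end{equation}
Consider the martingale with coordinates
\[
U_{j,\pm}=\sum_k\theta_kM_{kj}\pm\frac sa\sum_k\big(M_{kj}^2-\langle M_{kj}\rangle\big),\qquad
dU_{j,\pm}=\sum_k\Big(\theta_k\pm\frac{2s}aM_{kj}\Big)dM_{kj}.
\]
Integrating \eqref{c3} over time gives $E\max_j|a^{-1}\sum_k\langle M_{kj}\rangle_\tau-1|\lesssim\sqrt{L/n}$. So the expected maximum of $U_\tau$ is within $o(L^{-1/2})$ of the left side of \eqref{eq:up}.

Let $w=e_j-e_l$ and $x=\{v(w)+\Gamma(w)\}^{1/2}\lesssim1$. For equal signs, the rate of $U_{j,\pm}-U_{l,\pm}$ is
\begin{equation}\label{eq:rate}
A^\theta(w)\pm\frac{4s}a\sum_k\theta_kw^\top V_ku_k+\frac{4s^2}{a^2}\sum_kV_k(u_k),
\end{equation}
where $u_k=M_{kj}e_j-M_{kl}e_l=M_{kj}w+(w^\top M_k)e_l$. In the first sum write $V_k=v+(V_k-v)$. Since $|w^\top ve_l|\lesssim x$, \eqref{c1} gives
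\[
\Big|\sum_k\theta_kw^\top vu_k\Big|\lesssim\sqrt L\,x^2+xL/\sqrt n .
\]
The Cauchy--Schwarz inequality, \eqref{c2}, \eqref{c4} and $\|\theta\|_\infty\lesssim a^{-1/2}$ give
\[
\Big|\sum_k\theta_kw^\top(V_k-v)u_k\Big|\lesssim\sqrt{a/b}\,x+L/b .
\]
For the second sum, \eqref{c2} and \eqref{c5} give
\[
\sum_kV_k(u_k)\le2\sum_kM_{kj}^2V_k(w)+2\sum_k(w^\top M_k)^2V_k(e_l)\lesssim a\,(x^2+L/b+L^2/n).
\]
The last two terms of \eqref{eq:rate} are therefore $\lesssim(L/a)x^2+\sqrt{L/n}\,x+L^2/n$. By \eqref{eq:absorb} and \eqref{eq:rel}, the rate is at most $v(w)+2\delta x^2+2\delta^2$.

For opposite signs, \eqref{eq:rate} holds with $u_k=M_{kj}e_j+M_{kl}e_l$. The same three estimates hold with $x$ replaced by $1$, so the rate is at most $v(w)+2\delta$.

Now let $B_t$ be the covariance matrix of $(G'_j\pm\sqrt\delta\,\zeta)_{j,\pm}$. Here $G'$ is centered normal with covariance $v_t+2\delta(v_t+\Gamma)$, and $\zeta$ is an independent standard normal variable. On the difference of any two coordinates, the rate of $U$ exceeds $B_t$ by at most $2\delta^2$. Also $\int_0^\tau\{v_t+2\delta(v_t+\Gamma)\}dt\preceq(1+3\delta\tau)\Gamma$. Hence \eqref{eq:ito} with $\psi=\varphi$, and \eqref{eq:hess}, yield
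\[
E\max U_\tau\le\sqrt{1+3\delta\tau}\,E\max_jG_j+\sqrt{\delta\tau}+O(\tau\delta\sqrt L).
\]
Since $\delta\ll1/L$, this proves \eqref{eq:up}.

\medskip\noindent\emph{Step 4: conclusion.}
The random variable
\[
\Delta=\max_j\{Z_j(\theta)+s|D_j|\}-\max_jZ_j(\theta)
\]
is nonnegative. By \eqref{eq:low} and \eqref{eq:up} it is $o_P(L^{-1/2})$. By \eqref{eq:lin}, both $\|Z(\theta)\|_\infty$ and $\|Z\|_\infty$ are at most $2\sqrt L$ with probability tending to one. On that event $s|D_j|\le\Delta+4\sqrt L$ for all $j$, so $\max_j|D_j|=o_P(1)$. Consequently, uniformly in $j$,
\[
|y_j|^2=\frac{a(1+D_j)-Z_j^2}{a-1}=1+D_j+O_P(L/a),
\]
which proves the first assertion. It also follows that
\[
\big|Z_j(\theta)/|y_j|-Z_j(\theta)\big|\le s|D_j|+O_P(L^{3/2}/a).
\]
At an index maximizing $Z_j(\theta)$ we have $s|D_j|\le\Delta$. Therefore
\[
\Big|\max_j\frac{Z_j(\theta)}{|y_j|}-\max_jZ_j(\theta)\Big|\le\Delta+O_P(L^{3/2}/a)=o_P(L^{-1/2}),
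\]
and \eqref{eq:lin} holds for the studentized maxima as well. The choice $\theta_k=a^{-1/2}$ gives the claim for $T$.

Finally, $T^*=\varrho\max_jZ_j(\theta)/|y_j|$, where $\theta$ is the direction of $(\eta_k-\bar\eta)_k$ and $\varrho=1+O_P(a^{-1/2})$. The factor $\varrho$ changes the maximum by $o_P(L^{-1/2})$. Two independent copies of $\theta$ are admissible with probability tending to one. So the first two moments of $P(T^*>t_n\mid Y)$ are $1-H(t_n)+o(1)$ and $\{1-H(t_n)\}^2+o(1)$. Chebyshev's inequality completes the proof.
\end{proof}

\section{Simultaneous confidence intervals}\label{sec:ci}

Fix $\alpha\in(0,1)$ and $B\ge4$, and let $b=n^{\beta+o(1)}$ with $\beta\in[0,1]$. A \emph{problem} consists of a stationary Markov chain $\{X_i\}$ on a standard Borel space, with kernel $K$ and invariant law $\pi$, together with $p$ features. Each feature $\nu_j$ is either a mean $E_\pi g_j$ or the $q_j$-quantile $\xi_j$ of $h_j(X_1)$. For a quantile we put $g_j=I(h_j>\xi_j)$. We assume the following.
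\begin{enumerate}[({A}1)]
\item $\int\|K^k(x,\cdot)-\pi\|_{\rm TV}\,\pi(dx)\le Be^{-k/B}$ for all $k\ge1$.
\item $|g_j|\le B$, and the asymptotic covariance matrix $\Sigma$ of the sample means of the $g_j$ has $\Sigma_{jj}\ge1/B$.
\item For each quantile, $h_j(X_1)$ has a twice differentiable density $f_j$ with $f_j(\xi_j)\ge1/B$ and $f_j,|f_j'|,|f_j''|\le B$ on $\R$.
\end{enumerate}
Let $\mathcal Q_n(\gamma)$ be the class of these problems with $\log p\le n^\gamma$, and let $\mathcal M_n(\gamma)$ be the subclass with means only.

The rectangle of Robertson et al.\ (2021) is formed as follows. Means are estimated by sample means, and $\xi_j$ by the order statistic $\hat\xi_j$ of rank $\lceil nq_j\rceil$. Let $\hat y_j$ be the vectors in \eqref{eq:def} computed from the batch sums of $g_j$ divided by $\sqrt b$, with $\hat\xi_j$ in place of $\xi_j$. Put $\hat\Lambda_j=1$ for a mean. For a quantile, let $\hat\Lambda_j$ be the Gaussian kernel density estimate at $\hat\xi_j$; we use the bandwidth $n^{-1/5}$. The intervals are
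\[
\hat\nu_j\pm\hat z\,|\hat y_j|/(\hat\Lambda_j\sqrt n),
\]
where $\hat z$ is the conditional $(1-\alpha)$-quantile of $\hat T^*=\max_j|\langle\eta,\hat y_j\rangle|/|\hat y_j|$ given the data. It never exceeds the Bonferroni value $\Phi^{-1}(1-\alpha/2p)$, which we use if some $\hat y_j$ vanishes. When no $\hat y_j$ vanishes, the rectangle covers exactly when
\[
\hat T:=\max_j|\hat Z_j|/|\hat y_j|\le\hat z,\qquad \hat Z_j=\sqrt n\,\hat\Lambda_j(\hat\nu_j-\nu_j).
\]

\subsection{Dependence and estimated quantiles}

Suppose $\beta>0$. Let $r=\lceil(\log n)^2\rceil$ and $N=\lfloor b/r\rfloor-1$. Cut each batch into $N$ segments of length $r$ and a final segment, whose length lies in $[r,2r)$.

\begin{lemma}\label{lem:seg}
Under (A1), the law of $X_1,\dots,X_n$ is at negligible total variation distance from a law of the following form. There are IID variables $\omega_{k,i}$ such that segment $i\le N$ of batch $k$ is one fixed function of $(\omega_{k,i-1},\omega_{k,i})$, and the final segment is another fixed function of $(\omega_{k,N},\omega_{k+1,0})$.
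\end{lemma}

\begin{proof}
Consider the chain at time $0$ and at the ends of the segments. These times are at least $r$ apart. Replacing one transition at a time by a draw from $\pi$ shows that this skeleton is within $nBe^{-r/B}$ of an IID sample. Given the skeleton, the segments are independent, and each has a conditional law depending only on its two endpoints. Fix versions of these conditional laws and apply them to the IID skeleton. This does not increase the distance. Let $\omega_{k,i}$ consist of a skeleton point and an independent uniform variable that generates the segment ending there.
\end{proof}

We may work under the modified law, since expectations of polynomially bounded functions change negligibly. Under it the even-numbered segments of the run are independent, and so are the odd-numbered ones. For IID sampling no modification is needed: we take $r=1$ and $N=b$, have no final segments, and allow $\beta=0$.

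Let $Z_j^\circ$ and $y_j^\circ$ be given by \eqref{eq:def} for the batch sums of $g_j-E_\pi g_j$ divided by $\sqrt b$. For a mean they equal $\hat Z_j$ and $\hat y_j$.

\begin{lemma}\label{lem:q}
Assume (A1)--(A3) and $L\le\min\{a,n^{1/4}\}$. Suppose that $\beta>0$ or that sampling is IID. With overwhelming probability, every quantile satisfies $|Z_j^\circ|\lesssim\sqrt L$ and
\begin{gather*}
|\sqrt nf_j(\xi_j)(\hat\xi_j-\xi_j)-Z_j^\circ|\lesssim L^{3/4}n^{-1/4},\qquad
|\hat y_j-y_j^\circ|\lesssim(1+|Z_j^\circ|)^{1/2}n^{-1/4},\\
|\hat\Lambda_j-f_j(\xi_j)|\lesssim\sqrt L\,n^{-2/5}.
\end{gather*}
\end{lemma}

\begin{proof}
Define $Z_j^\circ(s)$ and $y_j^\circ(s)$ using $I(h_j>\xi_j+s)$ in place of $g_j$. The difference of these two indicators has second moment at most $B|s|$ under $\pi$. Apply \eqref{eq:conc} to the even and the odd segments, with $\sigma^2\lesssim|s|+1/n$ and $\kappa\lesssim b^{-1/2}$. For $s\in[-1,1]$ on a grid of mesh $1/n$, this gives
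\begin{equation}\label{eq:osc}
|Z_j^\circ(s)-Z_j^\circ|\lesssim\sqrt{L|s|}+L/\sqrt n,\qquad|y_j^\circ(s)-y_j^\circ|\lesssim\sqrt{|s|}+L/\sqrt n .
\end{equation}
Bernstein's inequality also shows that $|Z_j^\circ|\lesssim\sqrt L$, and that each grid cell contains $\lesssim L$ observations. Hence \eqref{eq:osc} holds for all $|s|\le1$.

Now $\hat\xi_j\le\xi_j+s$ if and only if
\[
Z_j^\circ(s)\le\sqrt n\int_{\xi_j}^{\xi_j+s}f_j=\sqrt n\{f_j(\xi_j)s+O(s^2)\}.
\]
Take $s=(Z_j^\circ\pm R)/\{\sqrt nf_j(\xi_j)\}$, where $R$ is a sufficiently large $n^{o(1)}$ multiple of $L^{3/4}n^{-1/4}$. Then \eqref{eq:osc} gives the first displayed bound. In particular $|\hat\xi_j-\xi_j|\lesssim(1+|Z_j^\circ|)/\sqrt n$, and \eqref{eq:osc} gives the second.

The density estimate has bias $O(n^{-2/5})$. It is an average of terms whose size and second moment are $O(n^{1/5})$. By Bernstein's inequality, it deviates from its mean by $\lesssim\sqrt L\,n^{-2/5}$ on the same grid. Its Lipschitz constant is $O(n^{2/5})$, and $|f_j(\hat\xi_j)-f_j(\xi_j)|\lesssim\sqrt{L/n}$. This proves the third bound.
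\end{proof}

\subsection{Coverage below the critical exponent}

We need one perturbation bound. If $|y_j|\ge1/2$ and $|\hat y_j-y_j|\le1/4$, the corresponding unit vectors differ by at most $4|\hat y_j-y_j|$. By a union bound over $j$, with conditional probability at least $1-2e^{-L}$ given the data,
\begin{equation}\label{eq:pert}
\Big|\frac{\langle\eta,\hat y_j\rangle}{|\hat y_j|}-\frac{\langle\eta,y_j\rangle}{|y_j|}\Big|\le8\sqrt L\,|\hat y_j-y_j|\qquad\text{for all }j .
\end{equation}

\begin{theorem}\label{thm:valid}
Let $\gamma>0$, and let $\gamma_{\rm M}$ and $\gamma_{\rm Q}$ be as in \eqref{eq:exp}. The coverage probability tends to $1-\alpha$ uniformly over
\begin{enumerate}[(a)]
\item $\mathcal M_n(\gamma)$, if $\gamma<\gamma_{\rm M}$;
\item $\mathcal Q_n(\gamma)$, if $\gamma<\gamma_{\rm Q}$;
\item the IID problems in $\mathcal Q_n(\gamma)$, if $\gamma<\min\{(1-\beta)/2,1/5\}$.
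\end{enumerate}
\end{theorem}

\begin{proof}
Take any sequence of problems in the class, and put $L=n^\gamma$. In every case $L^2\ll a$ and $L^4\ll n$. Let $Y_k$ be $b^{-1/2}$ times the centered sum of $g$ over the first $N$ segments of batch $k$. By (A1) and (A2), $\Var(Y_{kj})=\Sigma_{jj}+o(1)$ uniformly in $j$. Rescaling a coordinate does not change the studentized statistics, so we may take these variances to be one. Theorem~\ref{thm:max} then applies to $Y$.

In cases (a) and (b), the final segments add independent centered terms of size $\lesssim b^{-1/2}$ to the $Y_k$, apart from a negligible shift. Thus, with overwhelming probability,
\[
|Z_j^\circ-Z_j|\lesssim\sqrt{L/b}\ll L^{-1/2},\qquad|y_j^\circ-y_j|\lesssim b^{-1/2}\ll L^{-1},
\]
because $L^2\ll b$. In case (c) these differences vanish. When quantiles are present, $L^5\ll n$, and Lemma~\ref{lem:q} gives
\[
|\hat Z_j-Z_j^\circ|\lesssim L^{3/4}n^{-1/4}+Ln^{-2/5}\ll L^{-1/2},\qquad|\hat y_j-y_j^\circ|\lesssim(L/n)^{1/4}\ll L^{-1}.
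\]
Since $T=O_P(\sqrt L)$, we obtain $\hat T-T=o_P(L^{-1/2})$. By \eqref{eq:pert}, $\hat T^*-T^*=o_P(L^{-1/2})$. By \eqref{eq:naz}, the distributional conclusions of Theorem~\ref{thm:max} pass to $\hat T$ and $\hat T^*$.

For each small $\varepsilon>0$, therefore, $\hat z$ lies between $H^{-1}(1-\alpha-\varepsilon)$ and $H^{-1}(1-\alpha+\varepsilon)$ with probability tending to one. It follows that $|P(\hat T\le\hat z)-(1-\alpha)|\le\varepsilon+o(1)$.
\end{proof}

\section{Counterexamples}\label{sec:ex}

We now show that none of the exponents in Theorem~\ref{thm:valid} can be increased.

\begin{theorem}\label{thm:fail}
\begin{enumerate}[(a)]
\item If $\gamma>(1-\beta)/2$, there are IID problems in $\mathcal M_n(\gamma)$ whose coverage tends to $0$.
\item If $\beta<1/2$ and $\gamma>\beta/2$, there are problems in $\mathcal M_n(\gamma)$, with $K^2(x,\cdot)=\pi$ for all $x$, whose coverage tends to $1$.
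\item If $\beta<3/5$ and $\gamma>1/5$, there are IID problems in $\mathcal Q_n(\gamma)$, consisting of medians of standard normal variables, whose coverage tends to $0$.
\end{enumerate}
\end{theorem}

The three parts are proved in the following subsections. Parts (b) and (c) add a small shift to a sharply concentrated leading maximum, a pattern also used in the lower bounds of Chernozhukov et al.\ (2026).

We use two classical facts. The first is Kolmogorov's exponential estimate (Stout, 1974, Section 5.2). If $S$ is a sum of independent centered variables bounded by $\kappa$, with $\Var(S)=\sigma^2$, then
\begin{equation}\label{eq:kol}
P(S>x\sigma)=e^{-(1/2+o(1))x^2}\qquad\text{as }x\to\infty,\ x\kappa/\sigma\to0 .
\end{equation}
The second is that the largest absolute value of $\lfloor e^{L_1}\rfloor$ independent standard normal variables is
\begin{equation}\label{eq:gum}
m+O_P(L_1^{-1/2}),\qquad\text{where }m=\sqrt{2L_1}+O(L_1^{-1/2}\log L_1)\text{ is deterministic}.
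\end{equation}

\subsection{Too few batches}

\begin{proof}[Proof of Theorem~\ref{thm:fail}(a)]
Estimate the means of $p$ independent random signs from IID draws. Let $z$ be the Bonferroni value. Since $\hat z\le z$, coverage is at most $(1-P_0)^p$, where $P_0=P(|\hat Z_1|>z|\hat y_1|)$. By passing to subsequences, it suffices to treat constant $a$ and $a\to\infty$.

If $a$ and $p$ are fixed, $P_0$ tends to a Student $t$ tail probability. That tail decays polynomially in $z$, while $z^2\sim2\log p$. Letting $p\to\infty$ slowly enough gives $pP_0\to\infty$.

If $a\to\infty$, take $p=\lfloor\exp(\sqrt a\log a)\rfloor$, which is eventually at most $\exp(n^\gamma)$. Then $z^4/a\to\infty$ and $z^3/a\to0$. Let $Y_k$ be the normalized batch sums of the first coordinate, and let $S=\sum_kY_k/(\sum_kY_k^2)^{1/2}$. The event defining $P_0$ is $|S|>x$, where
\[
x^2=\frac{az^2}{a-1+z^2}=z^2-z^4/a+o(1).
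\]
Given the $|Y_k|$, we have $S=\sum_kc_k\epsilon_k$ with independent random signs $\epsilon_k$ and $\sum_kc_k^2=1$. Since $EY_k^2=1$, $EY_k^4\le3$ and $EY_k^8\le105$, we have $\sum_kc_k^4\le4/a$ with probability tending to one.

For such weights, tilt the law of the signs by $e^{xS}$. The tilted mean of $S$ is $x+O(x^3/a)$, and its variance tends to one. The Berry--Esseen error is $O(a^{-1/2})=o(1/x)$. So the tilted probability of $(x,x+1/x]$ is at least $c/x$ for a constant $c>0$. Undoing the tilt and using $\log\cosh u\ge u^2/2-u^4/12$, we find
\[
P_0\ge\frac{c'}x\exp\Big(-\frac{x^2}2-\frac{x^4}{3a}\Big)\ge\frac{c''}z\exp\Big(-\frac{z^2}2+\frac{z^4}{6a}\Big).
\]
As $pz^{-1}e^{-z^2/2}$ is bounded away from zero, $pP_0\to\infty$.
\end{proof}

\subsection{Batches that are too short}

Here we add telescoping terms. They almost vanish from the overall mean, but they leave noise at every batch boundary.

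\begin{proof}[Proof of Theorem~\ref{thm:fail}(b)]
Choose $\beta/2<\gamma_1<\gamma_2<\min\{\gamma,1/4\}$, and put $L_1=n^{\gamma_1}$ and $L_2=n^{\gamma_2}$. Let $S_{i,j}$ and $S'_{i,l}$ be independent random signs, with $j\le e^{L_1}$ and $l\le e^{L_2}$. The chain $X_i=(S_i,S'_i,S'_{i-1})$ satisfies $K^2(x,\cdot)=\pi$. Define
\[
g_{jl}(X_i)=S_{i,j}+\frac{\sqrt b}{L_1}(S'_{i,l}-S'_{i-1,l}).
\]
For large $n$, $|g_{jl}|\le3$ and every asymptotic variance equals one. So the problem belongs to $\mathcal M_n(\gamma)$.

Let $Z_j,y_j,T,T^*$ refer to the signs $S_{i,j}$ alone. Theorem~\ref{thm:max} applies to them with $L=L_1$. Hence $T$ and $T^*$ both have the form \eqref{eq:gum}, and the $|y_j|$ tend uniformly to one in probability. The added term changes the $k$th normalized batch sum by $(S'_{kb,l}-S'_{(k-1)b,l})/L_1$. Thus $|\hat y_{jl}-y_j|\le3/L_1$ and $|\hat Z_{jl}-Z_j|\le2/L_1$, which gives
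\[
\hat T=m+O_P(L_1^{-1/2}).
\]

On the other hand,
\[
\langle\eta,\hat y_{jl}\rangle=\langle\eta,y_j\rangle+\frac{R_l}{L_1},\qquad
R_l=\frac1{\sqrt{a-1}}\sum_k(\eta_k-\bar\eta)(S'_{kb,l}-S'_{(k-1)b,l}).
\]
Given $\eta$, the $R_l$ are independent weighted sums of signs. Their variance is $2+o_P(1)$, and their weights are $\lesssim a^{-1/2}$ with overwhelming probability. Since $L_2\ll a$, \eqref{eq:kol} shows that $R_l>\sqrt{L_2}$ has conditional probability $e^{-(1/4+o_P(1))L_2}$. So, with probability tending to one, some $R_l$ exceeds $\sqrt{L_2}$ and another is below $-\sqrt{L_2}$.

Choose $j$ attaining $T^*$, and then $l$ with the matching sign. Because $\sqrt{L_2}/L_1\gg L_1^{-1/2}$,
\[
P\{\hat T^*\le m+\sqrt{L_2}/(2L_1)\}\to0 .
\]
By Markov's inequality, $\hat z\ge m+\sqrt{L_2}/(2L_1)$ with probability tending to one. Hence $P(\hat T\le\hat z)\to1$.
\end{proof}

\subsection{Too many medians}\label{sec:med}

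The covariance estimate uses the sample quantiles, so it detects some of the Bahadur noise. The noise in a coordinate grows with $|Z_j|$, however. Actual failures occur where $|Z_j|$ is largest, while the critical value is determined by the far more numerous coordinates where $|Z_j|$ is moderate.

\begin{proof}[Proof of Theorem~\ref{thm:fail}(c)]
Choose $0<\varepsilon<1/100$ with $1/5+2\varepsilon<\gamma$, and put $L_1=n^{1/5}$ and $L_2=n^{1/5+2\varepsilon}$. Use $h_{jl}=S_j|W_{jl}|$ from Example~\ref{ex:med}, with $j\le e^{L_1}$ and $l\le e^{L_2}$. All medians are zero, and (A1)--(A3) hold. Since $2I(h_{jl}>0)-1=S_j$, we multiply $\hat Z_{jl}$ and $\hat y_{jl}$ by two.

Let $Z_j,y_j,T$ refer to the signs $S_j$. Theorem~\ref{thm:max} applies to them with $L=L_1$, because $\beta<3/5$. Lemma~\ref{lem:q} applies with $L=2L_2$. Together they show that, with probability tending to one, $|y_j|\in[1/2,2]$ for all $j$, $|T-\sqrt{2L_1}|\lesssim n^{-1/10}$, and
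\begin{equation}\label{eq:med}
|\hat y_{jl}-y_j|\lesssim(1+|Z_j|)^{1/2}n^{-1/4}\lesssim n^{-1/5},\qquad|\hat\Lambda_{jl}-f(0)|\ll n^{-1/5}.
\end{equation}
Here $f$ is the standard normal density. The assertions below also hold with probability tending to one.

\medskip\noindent\emph{The critical value.}
Let $J=\{j:|Z_j|>n^{1/20}\}$. The inequalities of Hoeffding and Markov give $\#J\le\exp(L_1-\sqrt{L_1}/4)$. Given the data, each $\langle\eta,y_j\rangle/|y_j|$ is standard normal. By a union bound, their absolute values are at most $\sqrt{2L_1}$ for all $j$. For $j\in J$ they are at most
\[
(2L_1-\sqrt{L_1}/2)^{1/2}\le\sqrt{2L_1}-1/6 .
\]
Now replace $y_j$ by $\hat y_{jl}$, using \eqref{eq:pert} and \eqref{eq:med}. For $j\in J$ the change is $\lesssim\sqrt{L_2}\,n^{-1/5}\ll1$. For $j\notin J$ it is $\lesssim\sqrt{L_2}\,n^{1/40-1/4}=n^{-1/8+\varepsilon}\ll n^{-1/10}$. Hence
\begin{equation}\label{eq:crit}
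\hat z\le\sqrt{2L_1}+n^{-1/10}.
\end{equation}

\medskip\noindent\emph{The actual error.}
Condition on all the signs, and let $j$ attain $T$. Put $d=\sqrt n|Z_j|/2$, which is of order $n^{3/5}$. In coordinate $j$ the majority sign occurs $n/2+d$ times. For $s>0$, let $C_l$ count those draws among them for which $|W_{jl}|\le s$. The $C_l$ are independent binomial variables. If $C_l<d$, then more than half of the sample lies beyond $s$ on the majority side, so $|\hat\xi_{jl}|\ge s$.

Choose $s$ so that $EC_l=d+\sqrt{dL_2}$. Then $\Var(C_l)\sim d$, and \eqref{eq:kol} gives $P(C_l<d)=e^{-(1/2+o(1))L_2}$. So $C_l<d$ for some $l$. Since $EC_l\le(n/2+d)\,2f(0)s$, this $l$ satisfies
\[
2\sqrt nf(0)|\hat\xi_{jl}|\ge|Z_j|\,\frac{1+\sqrt{L_2/d}}{1+2d/n}.
\]
The relative gain $\sqrt{L_2/d}$ is of order $n^{-1/5+\varepsilon}$. It dominates $d/n$ and both errors in \eqref{eq:med}. Thus, for a constant $c>0$,
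\[
\hat T\ge T(1+cn^{-1/5+\varepsilon})\ge\sqrt{2L_1}+cn^{-1/10+\varepsilon}.
\]
Comparison with \eqref{eq:crit} shows that coverage tends to zero.
\end{proof}

\begin{remark}
Robertson et al.\ assume that $\Sigma$ is positive definite, whereas it is singular in parts (b) and (c). This is easily changed. In (b), add to each $g_{jl}$ an independent symmetric variable in $\{-1,0,1\}$ that is nonzero with probability $e^{-n}$. In (c), flip the sign of each $h_{jl}$ independently with probability $e^{-n}$. Then $\Sigma$ is positive definite, (A1)--(A3) still hold, and the sample is unchanged with probability at least $1-npe^{-n}\to1$.
\end{remark}

\begin{corollary}
The supremum of the exponents $\gamma>0$ for which coverage tends uniformly to $1-\alpha$, with $\sup\emptyset=0$, is $\gamma_{\rm M}$ for $\mathcal M_n(\gamma)$ and $\gamma_{\rm Q}$ for $\mathcal Q_n(\gamma)$. For the IID problems in $\mathcal Q_n(\gamma)$ it is $\min\{(1-\beta)/2,1/5\}$. In particular it is $1/5$ for the IID procedure based on the sample covariance matrix, where $b=1$.
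\end{corollary}

\begin{proof}
Theorem~\ref{thm:valid} gives validity below these values. If $\gamma>\gamma_{\rm M}$, use Theorem~\ref{thm:fail}(a) when $\beta\ge1/2$ and (b) otherwise. If $\gamma>1/5$, use (c) when $\beta<3/5$ and (a) otherwise. The examples in (a) and (c) are IID.
\end{proof}

\section{Final Remarks}\label{sec:final}

Under (A1)--(A3), the batch size $\sqrt n$ lets the rectangle handle $\exp(n^\gamma)$ means for every $\gamma<1/4$, and $\exp(n^\gamma)$ means and quantiles for every $\gamma<1/5$. No batch size improves either exponent. For means, $\beta=1/2$ is the only optimal choice. Batches of order $n^{1/3}$, which minimize the mean squared error of the variance estimator (Flegal and Jones, 2010), reach only $1/6$.

Robertson et al.\ associate undercoverage for large $p$ with downward bias in batch means. Removing that bias does not suffice, since the covariance estimator in Theorem~\ref{thm:fail}(a) is exactly unbiased. Better density estimation does not remove the barrier at $1/5$ either, since the proof of (c) is unchanged if the true density is used.

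These are worst-case results for one procedure, and they do not describe coverage at the critical exponents themselves. The chain in Theorem~\ref{thm:fail}(b) is not reversible. We leave open whether reversible chains allow shorter batches, and with them an exponent larger than $1/4$ for means.

\end{document}
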